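# On the Label Cost of Reusing a Fair Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lechner, Ben-David and Urner (2026) argue that a fair representation must be tested anew for each task, and that testing saves no data compared with learning. When tasks share a population, however, only the labels are new. We determine how far their bounds can be improved by a test that sees $N$ unlabeled individuals and asks for $m$ labels. Our results concern equalized odds, on tasks where each of the four group-label subgroups has probability at least $1/8$.

For a representation with $k$ values, with $k$ large and $\alpha$ small, complete fairness can be distinguished from unfairness $\alpha$ exactly when, up to constants,
$$\min\{m,N\}\ \ge\ \max\Big\{\frac{k^2}{\alpha^4N^2},\ \frac{k}{\alpha^4N},\ \frac1{\alpha^2}\Big\}.$$
We then consider testing whether all $\epsilon$-optimal classifiers are $\alpha$-fair, for small $\epsilon\le\alpha$ and with a factor of two slack in both parameters. Here the optimal pool size is $N=\Theta(k/(\epsilon^2\log m))$ whenever $\mathrm{poly}(1/\epsilon)\le m\le k$. Finally, for $d\ge C\log(1/\alpha)$, we construct a class of VC dimension at most $d$ whose complete fairness takes $\Omega(d/\alpha^2)$ labels to test, however large $N$ is.

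## 1 Introduction

A fair representation (Zemel et al. 2013) is meant to be built once and used for many prediction tasks. No useful representation is fair for all tasks (Lechner and Ben-David 2022), so Lechner, Ben-David and Urner (2026), henceforth LBU, study how to test one on the task at hand.

LBU consider *complete fairness*, which requires every classifier over the representation to be fair. At fixed accuracy, they show that testing it takes $\Theta(k^{2/3})$ examples if the representation has $k$ values. It takes $O(d)$ examples if users are confined to a class of VC dimension $d$. They leave open whether the second bound is tight, and how to test *accuracy induced fairness*, which constrains only accurate classifiers.

These bounds charge for every example. Yet in the setting that motivates reuse, and that LBU adopt for their multi-task results, different tasks label the same population. Unlabeled records can then be collected once, and the recurring cost is the number of labels.

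We find the exact exchange rate between these two resources for tasks without small subgroups. At fixed accuracy, and with $m$ above a constant, it is as follows.

| Property tested | Unlabeled individuals needed with $m$ labels |
|---|---|
| Complete fairness, $k$ values | $\Theta(k/\sqrt m)$, for $m\le k^{2/3}$ |
| Fairness of near-optimal classifiers, $k$ values | $\Theta(k/\log m)$, for $m\le k$ |
| Complete fairness, worst class of VC dimension $d$ | no number suffices if $m=o(d)$ |

Thus, once $O(k)$ unlabeled records are available, a finite representation can be tested on each new task with a constant number of labels. Learning the task can require $\Omega(k)$ labels. With a smaller pool, the label cost grows like $(k/N)^2$ for complete fairness and like $e^{\Theta(k/N)}$ for fairness of near-optimal classifiers.

### 1.1 Outline

Section 2 defines the model. Sections 3, 4 and 5 prove the three rows of the table, including the dependence on the accuracy parameters. Our tests choose their queries before seeing any label. Our lower bounds hold against adaptive tests.

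### 1.2 Related Work

The closest work is LBU, whose bound for finite representations comes from the closeness test of Chan et al. (2014). Fairness certificates for representations are studied by Gitiaux and Rangwala (2021) and Jovanović et al. (2023). Coston, Rambachan and Chouldechova (2021) study the range of disparities among accurate models. Yan and Zhang (2022) minimize the number of queries needed to audit a single model.

Both ends of our trade-offs have precedents. With all labels visible, $k^{2/3}$ is the rate for closeness testing. Likewise, $k/\log k$ is the rate for distance estimation and tolerant testing (Valiant and Valiant 2011; Jiao, Han and Weissman 2018; Canonne et al. 2022). At the other end, Balcan et al. (2012) introduced the active testing model that we use. They and Blum and Hu (2018) showed that a large pool can make the label cost of testing independent of the complexity of a class, for example for unions of intervals. Li et al. (2022) design two-sample tests with costly labels. To our knowledge, the tight trade-offs between the two ends are new.

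We borrow several techniques:

- Hiding light elements among heavy ones is standard in lower bounds for closeness testing (Chan et al. 2014).
- Dividing a budget among dyadic scales is Levin's work investment strategy (see Goldreich 2017).
- Local polynomial approximation and moment matching follow Cai and Low (2011), Wu and Yang (2016), and Jiao, Han and Weissman (2018).

Moment matching alone does not suffice here, because an active test can spend its labels on the most unusual feature values in the pool. Lemma 7 strengthens it so that even these reveal almost nothing.

## 2 Setup

The domain $\mathcal X$ is partitioned into groups $\mathcal A$ and $\mathcal B$. A known representation $\rho:\mathcal X\to\mathcal Z$ takes $k$ values, which we call *cells*. We assume that every cell occurs in both groups. Only the lower bounds use this assumption.

We describe a *task* by a distribution $P$ over triples $(z,G,y)$ of cell, group and binary label. For a *subgroup* $s=(G,l)$, let $w_s$ be its probability and $P_s$ the conditional distribution of the cell. A task is *balanced* if all four $w_s$ are at least $1/8$. Some lower bound on the $w_s$ is necessary (LBU, Claim 18).

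A classifier $h:\mathcal Z\to\{0,1\}$ has loss $\mathcal L_P(h)=\mathbb P[h(z)\ne y]$. It is *$\epsilon$-optimal* if its loss is within $\epsilon$ of the minimum. Writing $P_s(h)$ for the probability that $h=1$ under $P_s$, its equalized odds (EO) unfairness is
$$\mu_P(h)=\tfrac12\sum_{l\in\{0,1\}}|P_{\mathcal A,l}(h)-P_{\mathcal B,l}(h)|.$$

**Definition 1.** An *$(N,m)$-test* receives the cells and groups of a *pool* of $N$ independent draws from $P$. It queries the labels of at most $m$ of them, and then accepts or rejects. It is *non-adaptive* if its queries depend only on the cells in the pool and on its own randomness.

**Definition 2.** In each problem below, the test must be correct with probability at least $2/3$ on every balanced task.

- *Complete fairness at distance $\alpha$.* Accept if $\mu_P(h)=0$ for all $h$. Reject if $\mu_P(h)\ge\alpha$ for some $h$.
- *$(\epsilon,\alpha)$-Bayes-accuracy induced fairness.* Accept if every $\epsilon$-optimal $h$ has $\mu_P(h)\le\alpha$. Reject if some $(\epsilon/2)$-optimal $h$ has $\mu_P(h)>2\alpha$.

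**Conventions.** The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants, which may change between occurrences.

In upper bounds we use pools of Poisson size and bound the expected number of queries. By Markov's inequality, enforcing fixed budgets costs a constant factor and an arbitrarily small constant error probability.

In lower bounds we exhibit two random tasks. With probability at least $0.97$ each, they are balanced and must respectively be accepted and rejected. We may supply a pool of Poisson size with mean at least $150N$, since it has $N$ members with probability at least $0.99$. A correct test then forces the two *transcripts*, consisting of the pool and the answers, to have total variation distance greater than $1/5$.

We record two elementary facts.

**Observation 1.** *Let $k$ be even. Even if the marginal is known, a learner with $k/4$ label queries has expected loss at least $1/4$ on some noiseless balanced task for which $\rho$ is completely fair.*

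*Proof.* Let cell and group be uniform and independent. Pair up the cells, and give the two cells of each pair opposite labels at random. At least half of the pairs are never queried, and the expected error on them is $1/2$. $\square$

**Observation 2.** *If the label is independent of the cell in group $\mathcal B$, then $\mu_P(h)\ge2|\mathrm{Cov}(h,y\mid\mathcal A)|$.*

*Proof.* Since $P_{\mathcal B,0}=P_{\mathcal B,1}$, we have
$$2\mu_P(h)\ge|P_{\mathcal A,1}(h)-P_{\mathcal A,0}(h)|=\frac{|\mathrm{Cov}(h,y\mid\mathcal A)|}{\mathrm{Var}(y\mid\mathcal A)}.$$
The variance is at most $1/4$. $\square$

## 3 Testing Complete Fairness

**Theorem 3.** *Let $k\ge C$ and $\alpha\le c$, and put*
$$M=\max\Big\{\frac{k^2}{\alpha^4N^2},\ \frac{k}{\alpha^4N},\ \frac1{\alpha^2}\Big\}.$$
*If $\min\{m,N\}\ge CM$, there is a non-adaptive $(N,m)$-test for complete fairness at distance $\alpha$. If $\min\{m,N\}\le cM$, there is no such test, adaptive or not.*

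Setting $m=N$ recovers the rate $\max\{k^{2/3}/\alpha^{4/3},\sqrt k/\alpha^2\}$ of LBU's Claim 21.

### 3.1 A Test Based on Matched Individuals

The test labels small tuples of individuals who share a cell. Small tuples detect a large discrepancy in a few cells, and large tuples detect a small discrepancy in many.

**Lemma 4.** *Let $(z,\xi)$ be a random pair with $\xi\in[-1,1]$. Let $p_z$ be the probability of cell $z$, and let $\delta_z=\mathbb E[\xi\mid z]$. For $2\le m\le N$, there is a non-adaptive test that uses a pool of size $\mathrm{Poi}(N)$ and queries $O(m)$ values of $\xi$ in expectation. With probability at least $0.95$, it accepts if $\max_z|\delta_z|\le10/\sqrt m$, and it rejects if $\sum_zp_z|\delta_z|\ge Cr$, where*
$$r=\max\big\{(k/N)^{1/2}m^{-1/4},\ (k/N)^{1/4}m^{-1/4},\ m^{-1/2}\big\}.$$

*Proof.* Let $T$ be the largest power of two not exceeding $\max\{2,\min\{N/k,m\}\}$. Fix a large constant $K$. For $t\in\{2,4,\dots,T\}$, put
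$$u_t=t/T,\qquad m_t=m\,u_t^{1/8},\qquad R_t=Ku_t^{-1/8}\sqrt{m_t/t}=K\sqrt{m/T}\;u_t^{-9/16}.$$
Note that $m_t\ge t$ and $R_t\ge K$.

At scale $t$, form $\lfloor N_z/t\rfloor$ disjoint $t$-tuples from the $N_z$ pool members in each cell $z$. Keep each tuple independently with probability $m_t/N$ and query its members. The expected number of queries is at most $\sum_tm_t=O(m)$. Reject if, for some $t$,
$$U_t:=\sum_{\text{kept tuples}}\ \frac1t\sum_{i\ne j\text{ in the tuple}}\xi_i\xi_j\ \ge\ R_t.$$

Let $J_t$ be the number of kept tuples, so $\mathbb EJ_t\le m_t/t$. Condition on the cells of the pool and on the kept tuples. A tuple from cell $z$ contributes mean $(t-1)\delta_z^2$ and variance at most $2+4(t-1)\delta_z^2$. Hence $U_t$ has conditional mean $S_t=(t-1)\sum_{\text{kept}}\delta_z^2$ and conditional variance at most $2J_t+4S_t$.

*Acceptance.* If all $|\delta_z|\le10/\sqrt m$, then $\mathbb ES_t\le100$. By Markov's and Chebyshev's inequalities,
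$$\mathbb P[U_t\ge R_t]\le\frac{200}{R_t}+\frac{4(2m_t/t+400)}{R_t^2}\le\frac{Cu_t^{1/8}}K.$$
These probabilities sum to at most $0.05$ when $K$ is large.

*Rejection.* Let $\kappa_z$ count the kept tuples from cell $z$ at scale $t$, and put
$$S_t'=\sum_z\kappa_z\min\{(t-1)\delta_z^2,R_t\}\ \le\ S_t.$$
The sum runs over all cells if $t=2$, and over the cells with $Np_z\ge t$ otherwise.

For $X\sim\mathrm{Poi}(\lambda)$, the variable $F=\lfloor X/t\rfloor$ satisfies the following.

- If $\lambda\ge t$, then $\mathbb EF\ge\mathbb E[X;X\ge t]/(2t)\ge\lambda/(4t)$ and $\mathrm{Var}\,F\le2\lambda/t^2+2$.
- If $t=2$ and $\lambda<2$, then $\mathbb EF\ge\lambda^2/(2e^2)$ and $\mathbb EF^2\le\lambda^2$.

In both cases $\mathrm{Var}\,F\le C\,\mathbb EF$, and independent thinning preserves this property. The $\kappa_z$ are independent, so $\mathrm{Var}\,S_t'\le CR_t\,\mathbb ES_t'$.

Suppose that $\mathbb ES_t'\ge C_1R_t$ for some $t$, where $C_1$ is a large constant. With probability at least $0.98$ we then have $S_t\ge2R_t$ and $J_t\le100R_t^2/K^2$. Given this, $U_t<S_t/2$ has probability at most $200/K^2+8/K$. So the test rejects with probability at least $0.95$.

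It remains to show that $\sum_zp_z|\delta_z|\le Cr$ if $\mathbb ES_t'<C_1R_t$ for every $t$. Call $t$ *suitable* for $z$ if $Np_z\ge t$ and $t\delta_z^2\le R_t$. The lower bounds on $\mathbb EF$ give
$$\sum_{z:\ t\text{ suitable}}p_z\delta_z^2\le\frac{CR_t}{m_t}\le\frac{Cu_t^{-11/16}}{\sqrt{mT}},\qquad\qquad\sum_{z:\ Np_z<2}p_z^2\delta_z^2\le\frac{CR_2}{m_2N}.\tag{1}$$

Put $r_0=(mT)^{-1/4}$, so that $r_0\le Cr$. By Cauchy–Schwarz, the cells with $Np_z<2$ contribute at most $Cr_0\sqrt{k/N}\,T^{11/32}$ to $\sum_zp_z|\delta_z|$. This is at most $Cr$, because either $T=2$ or $k/N\le1/T$.

The scale $2$ is suitable for every other cell. Assign each such cell to its largest suitable scale $t$. There are three cases.

1. The cells with $t=T$ contribute at most $Cr_0$, by (1) and Cauchy–Schwarz.
2. For $t<T$, the cells with $Np_z<2t$ have total mass at most $2tk/N\le2u_t$. By Cauchy–Schwarz they contribute at most $Cr_0u_t^{5/32}$.
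3. The remaining cells assigned to $t<T$ have $2t\delta_z^2>R_{2t}\ge R_t/2$. By (1) and $T\le m$, they contribute at most
$$C\sqrt{t/R_t}\;R_t/m_t\le CT^{1/4}m^{-3/4}u_t^{3/32}\le Cr_0u_t^{3/32}.$$

Summing these geometric series completes the proof. $\square$

*Proof of the upper bound in Theorem 3.* We may assume $m\le N$. Label a separate batch of $m$ individuals. With probability at least $0.99$, all empirical subgroup weights $\hat w_s$ are within $10/\sqrt m$ of the $w_s$. For each $l\in\{0,1\}$, apply Lemma 4 to
$$\xi=\hat w_{\mathcal B,l}\,\mathbf 1[(G,y)=(\mathcal A,l)]-\hat w_{\mathcal A,l}\,\mathbf 1[(G,y)=(\mathcal B,l)],$$
and reject if either application rejects.

For every cell of positive mass, $\delta_z$ is within $10/\sqrt m$ of
$$w_{\mathcal A,l}\,w_{\mathcal B,l}\,\big(P_{\mathcal A,l}(z)-P_{\mathcal B,l}(z)\big)/p_z.$$
Under complete fairness this quantity vanishes. If some $h$ has $\mu_P(h)\ge\alpha$, then $\|P_{\mathcal A,l}-P_{\mathcal B,l}\|_1\ge2\alpha$ for some $l$. In that case $\sum_zp_z|\delta_z|\ge\alpha/32-10/\sqrt m$, which exceeds the threshold of Lemma 4 when $m\ge CM$. $\square$

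### 3.2 A Matching Lower Bound

*Proof of the lower bound in Theorem 3.* We may again assume $m\le N$. Put
$$\lambda=100N/k,\qquad\Gamma=20\max\{\lambda,1\},\qquad\beta=510\alpha\le1/2.$$

*The tasks.* Independently, each cell is a *decoy* with probability $\lambda/\Gamma$. A decoy has weight $\Gamma$ and sign $\sigma_z=0$. Any other cell has weight $\lambda$, and its sign is $+1$, $-1$ or $0$ with probabilities $1/4$, $1/4$ and $1/2$. The cell of an individual is drawn proportionally to these weights, and the group is an independent fair coin.

In the first task all labels are fair coins, so $\rho$ is completely fair. The second task differs only in that $\mathbb P[y=1\mid z,\mathcal A]=(1+\beta\sigma_z)/2$. Both tasks are balanced.

With probability at least $0.97$, the decoys have total weight at most $100\lambda k$, and each of the signs $\pm1$ occurs at least $k/5$ times. The mass $u$ of $h=\mathbf 1[\sigma_z=1]$ then lies in $[1/505,504/505]$. In the second task, Observation 2 gives $\mu_P(h)\ge\beta u(1-u)\ge\alpha$.

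*The likelihood ratio.* Let the number of pool members in each cell and group be Poisson, with mean equal to the cell's weight. The pool has the same law under both tasks, so we condition on it. The cells remain independent. A cell with $n$ members has a nonzero sign with posterior probability
$$\pi_n\le\min\{1/2,\ (\lambda/\Gamma)^{n-1}e^{2\Gamma}\}.\tag{2}$$

All expectations below are under the first task. Fix a cell with $n$ members, and suppose that $\tau$ of its $\mathcal A$-members are queried. Code their labels, in order of querying, as $y_i=\pm1$. Define $E_j$ and $O_j$ by
$$E_j\pm O_j=\prod_{i\le j}(1\pm\beta y_i).$$
The likelihood ratio of the second transcript to the first is the product over cells of $\ell=1+\pi_n(E_\tau-1)$. We have $\mathbb E\ell=1$ and $\ell\ge1/2$. Also, $-\ln\ell\le-(\ell-1)+(\ell-1)^2$ for $\ell\ge1/2$. So the cell contributes at most $\pi_n^2V$ to the Kullback–Leibler divergence, where $V=\mathbb E(E_\tau-1)^2$.

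*The cost of one cell.* The martingales $E_j$ and $O_j$ start at $1$ and $0$. Their increments are $\beta y_{j+1}O_j$ and $\beta y_{j+1}E_j$, respectively. By optional stopping,
$$V=\beta^2\,\mathbb E\sum_{j<\tau}O_j^2\ \le\ \beta^2n\,\mathbb EO_\tau^2\ =\ \beta^4n\,\mathbb E\sum_{j<\tau}E_j^2\ \le\ 2\beta^4n\,\mathbb E\tau+2\beta^4n^2V.$$
Hence
$$V\le4\beta^4n\,\mathbb E\tau\qquad\text{if }\beta^2n\le1/2.\tag{3}$$
If $\beta^2n>1/2$, we use $V\le\mathbb P[\tau\ge1](1+\beta^2)^n$ instead. In both cases,
$$V\le4\beta^4n^2e^n\,\mathbb E\tau.\tag{4}$$
Moreover, $V=0$ when $n\le1$.

*Summing over cells.* The values $\tau$ add up to at most $m$.

- If $\lambda\le1$, then $\Gamma=20$. For $n\ge2$, (2) gives $\pi_n^2n^2e^n\le C\lambda^2$. By (4), the divergence is at most $C\beta^4\lambda^2m$.
- If $1<\lambda\le1/(160\beta^2)$, apply (3) to the cells with $n\le4\Gamma=80\lambda$. For larger $n$, (2) gives $\pi_n\le20^{1-n}e^{n/2}$, so $\pi_n^2n^2e^n\le C$, and we apply (4). The divergence is at most $C\beta^4\lambda m$.
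- For every $\lambda$, each answer has conditional probability between $(1-\beta)/2$ and $(1+\beta)/2$ under the second task. So the divergence is at most $\beta^2m$. This is at most $160\beta^4\lambda m$ when $\lambda>1/(160\beta^2)$.

The divergence is therefore always at most $Cm\min\{\beta^4\lambda^2,\beta^4\lambda,\beta^2\}\le Cm/M$. By Pinsker's inequality, a correct test needs $m>cM$. $\square$

## 4 Testing Accuracy Induced Fairness

We now turn to the weaker notion. It can also be tested with few labels, but additional labels save much less unlabeled data.

**Theorem 5.** *Let $0<\epsilon\le\alpha\le c$ and $\min\{m,k\}\ge\epsilon^{-C}$. The smallest $N$ for which $(\epsilon,\alpha)$-Bayes-accuracy induced fairness has an $(N,m)$-test is*
$$N=\Theta\!\left(\frac{k}{\epsilon^2\log\min\{m,k\}}\right).$$
*A non-adaptive test attains this bound.*

### 4.1 Estimating What the Classifiers Can Achieve

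Let $\mathbf p(z)\in\mathbb R^4$ list the joint probabilities of cell $z$ with the four subgroups. The loss and unfairness of $h$ are determined by the $w_s$ and the vector $\sum_zh(z)\mathbf p(z)$. We approximate the set of these vectors through its support function.

**Lemma 6.** *Let $0<\gamma<1$, let $L\ge\max\{C,\ln(1/\gamma)\}$ be an integer, and let $k\ge e^{32L}$. Put $n=k/(\gamma^2L)$ and fix $\mathcal Z'\subseteq\mathcal Z$. There is a non-adaptive procedure that uses two pools of size $\mathrm{Poi}(n)$ and at most $Ce^{34L}$ queries in expectation, with the following guarantee. For each $\omega\in[-1,1]^4$, with probability at least $1-4e^{-5L}$, it estimates*
$$F(\omega)=\sum_{z\in\mathcal Z'}\langle\omega,\mathbf p(z)\rangle_+$$
*to within $C\gamma$. The queries do not depend on $\omega$.*

*Proof.* Give each individual in subgroup $s$ an independent random sign with mean $\omega_s$. Fix a cell in $\mathcal Z'$. Let $(i',j')$ and $(i,j)$ be its numbers of positive and negative signs in the first and second pool. These counts are independent, and each pair is Poisson with means $(a,b)$, where $a-b=n\langle\omega,\mathbf p(z)\rangle$.

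Write $\lambda=a+b$ and $f(a,b)=(a-b)_+$. We first build an estimate $Y$ of $f(a,b)$ as if all labels were visible. We then evaluate the sum of these estimates with few labels.

*Step 1: the estimate for one cell.* Call the cell *crowded* if $i'+j'>e^{2L}$. In that case put $Y=f(i',j')$.

Otherwise, put $R=\sqrt{14L}$ and
$$I=[u,v]=\{x\ge0:|\sqrt x-\sqrt{i'}|\le R\},$$
and define $I'$ from $j'$ in the same way. The Chernoff bound for Poisson variables gives $\mathbb P[a\notin I]\le2e^{-R^2}$, and likewise for $b$. Let $x_0$ and $H$ be the midpoint and half-width of $I$, and $x_0'$ and $H'$ those of $I'$. For $a\in I$, the inequalities $R\le\sqrt v-\sqrt u\le2R$ imply
$$(a-u)(v-a)\le24R^2a,\qquad\sqrt{La}\le H\le2R(\sqrt a+R).\tag{5}$$

The Jackson kernel is an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $L$ and has second moment at most $C/L^2$ (DeVore and Lorentz 1993). Let $\Theta,\Theta'$ be independent draws from it. Write $a=x_0+H\cos\theta$ and $b=x_0'+H'\cos\theta'$, and define
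$$Q(a,b)=\mathbb E\,f\big(x_0+H\cos(\theta+\Theta),\ x_0'+H'\cos(\theta'+\Theta')\big).$$
This is a polynomial of degree at most $L$ in each of $\cos\theta$ and $\cos\theta'$. We have $|\cos(\theta+\Theta)-\cos\theta|\le|\Theta\sin\theta|+\Theta^2/2$ and $H^2\sin^2\theta=(a-u)(v-a)$. So (5) yields
$$|Q(a,b)-f(a,b)|\le C\big(\sqrt{\lambda/L}+1/L\big)\qquad\text{on }I\times I'.\tag{6}$$

On $I\times I'$ we have $0\le Q\le3e^{2L}$. The coefficients of $Q$ in the product Chebyshev basis are therefore at most $12e^{2L}$. The Chebyshev polynomial of degree $q$ has coefficients of absolute sum at most $3^q$. Hence the monomial coefficients of $Q$ in $(\cos\theta,\cos\theta')$ have absolute sum at most $27\cdot9^Le^{2L}$.

Define $G_q$ by $\sum_qG_q\zeta^q/q!=(1+\zeta)^ie^{-x_0\zeta}$. The Poisson generating function gives $\mathbb EG_q=(a-x_0)^q$ and
$$\mathbb EG_q^2=\sum_{l=0}^q\binom ql^2l!\,a^l(a-x_0)^{2(q-l)}\le\big(|a-x_0|+\sqrt{qa}\big)^{2q}.$$
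For $a\in I$ and $q\le L$, this is at most $(2H)^{2q}$ by (5).

Substitute $G_q/H^q$ for $\cos^q\theta$ in $Q$, and do the same for $\theta'$ using $j$. Given the first pool, and provided $(a,b)\in I\times I'$, the result $\hat Q$ is unbiased for $Q(a,b)$ and satisfies
$$(\mathbb E\hat Q^2)^{1/2}\le27\cdot36^Le^{2L}\le e^{6L}.$$
Let $Y$ be $\hat Q$ clipped to $[-e^{13L},e^{13L}]$. Clipping changes this conditional mean by at most $e^{-L}$.

*Step 2: bias and variance.* By Cauchy–Schwarz and Markov's inequality, the crowded case contributes bias at most $\sqrt{\lambda\,\mathbb P[\text{crowded}]}\le\lambda e^{-L}$. The uncrowded case with $(a,b)\notin I\times I'$ contributes at most $4e^{-14L}(e^{13L}+\lambda)$. Together with (6),
$$|\mathbb EY-f(a,b)|\le C\big(\sqrt{\lambda/L}+1/L+\gamma\lambda\big).$$
The values $\lambda$ sum to at most $n$. The total bias is thus at most $C(\sqrt{kn/L}+k/L+\gamma n)\le C\gamma n$.

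For $X\sim\mathrm{Poi}(\lambda)$ and $B\ge0$, shifting the summation index gives
$$\lambda\,\mathbb P[X\le B]\le B+1,\qquad\lambda^2\,\mathbb P[X\le B]\le(B+2)^2.\tag{7}$$
It follows that $\mathbb E(Y-f(a,b))^2\le\lambda+4e^{26L}$. The cells are independent. So $\sum_zY_z$ differs from its mean by more than $\gamma n$ with probability at most
$$\frac{n+4ke^{26L}}{\gamma^2n^2}\le\frac{L+4L^2e^{26L}}k\le e^{-5L}.$$

*Step 3: saving labels.* Put $r=\lceil e^{32L}\rceil$. To estimate the sum of $Y_z$ over the uncrowded cells of $\mathcal Z'$, draw $r$ cells uniformly from $\mathcal Z$. Whenever a drawn cell is uncrowded and in $\mathcal Z'$, label all its members in both pools and compute its $Y_z$. Multiply the total by $k/r$. The error exceeds $\gamma n$ with probability at most $k^2e^{26L}/(r\gamma^2n^2)\le e^{-5L}$. By (7), the expected number of queries is at most $r(2e^{2L}+1)$.

For the crowded cells, repeat the following $r$ times. Draw a uniform member of the first pool. If its cell is crowded and in $\mathcal Z'$, label $\lceil e^{2L}\rceil$ uniform members of that cell in the first pool, and record the positive part of their average sign. Otherwise record $0$.

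Let $n'$ be the size of the first pool. The mean of a record is within $e^{-L}\le\gamma$ of $\sum_{\text{crowded}}Y_z/n'$. With probability at least $1-2e^{-5L}$, we have $n'\le2n$ and the average record is within $\gamma$ of its mean. Multiplying this average by $n'$ estimates the crowded sum to within $4\gamma n$.

Adding the two estimates and dividing by $n$ proves the lemma. $\square$

*Proof of the upper bound in Theorem 5.* We may assume $m\le k$. Put $\gamma=c\epsilon$ and $L=\lfloor(\ln m)/36\rfloor$. The hypothesis on $m$ ensures that Lemma 6 applies.

First label a separate batch of $C/\gamma^4$ individuals. With probability at least $0.99$, all $w_s$ and all entries of all $\mathbf p(z)$ are estimated to within $\gamma^2/8$, since the expected sum of squared errors is $O(1)$ divided by the batch size. Call a cell *heavy* if its empirical mass is at least $\gamma/2$. There are at most $2/\gamma$ heavy cells, so their vectors are estimated with total $\ell_1$ error at most $\gamma$. The other cells form the set $\mathcal Z'$, and each has mass at most $\gamma$.

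The function $F$ of Lemma 6 is the support function of
$$\mathcal K=\Big\{\sum_{z\in\mathcal Z'}h_z\,\mathbf p(z):\ 0\le h_z\le1\Big\}.$$
Every point of $\mathcal K$ has a representation with at most four fractional $h_z$, given by a basic feasible solution. It is therefore within $4\gamma$, in $\ell_1$, of a point with all $h_z\in\{0,1\}$.

Apply Lemma 6 on a grid of mesh $\gamma$ in $[-1,1]^4$. The grid has at most $Ce^{4L}$ points. So with probability at least $0.99$, all estimates $\hat F(\omega)$ are accurate to within $C_1\gamma$, for an absolute constant $C_1$. Put
$$\hat{\mathcal K}=\{v\in[0,1]^4:\ \langle\omega,v\rangle\le\hat F(\omega)+C_1\gamma\text{ for all grid points }\omega\}.$$
Then $\mathcal K\subseteq\hat{\mathcal K}$. Conversely, every $v\in\hat{\mathcal K}$ satisfies
$$\mathrm{dist}_1(v,\mathcal K)=\max_{\|\omega\|_\infty\le1}\big(\langle\omega,v\rangle-F(\omega)\big)\le C\gamma.$$

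Add to $\hat{\mathcal K}$ all subset sums of the estimated heavy vectors. The resulting set is within Hausdorff distance $C\gamma$ of $\{\sum_zh(z)\mathbf p(z):h\in\{0,1\}^{\mathcal Z}\}$. A classifier with vector $v$ has loss and unfairness
$$\sum_G(v_{G,0}+w_{G,1}-v_{G,1})\qquad\text{and}\qquad\frac12\sum_l\Big|\frac{v_{\mathcal A,l}}{w_{\mathcal A,l}}-\frac{v_{\mathcal B,l}}{w_{\mathcal B,l}}\Big|.$$
On balanced tasks both are $C$-Lipschitz in $(v,w)$. For $\gamma=c\epsilon$, their estimated and true values at corresponding points differ by at most $\epsilon/8$.

Reject if some point of the estimated set has estimated loss within $3\epsilon/4$ of the estimated minimum and estimated unfairness at least $3\alpha/2$. Such a point corresponds to an $\epsilon$-optimal classifier with unfairness above $\alpha$. Conversely, an $(\epsilon/2)$-optimal classifier with unfairness above $2\alpha$ yields such a point.

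The expected number of labels is at most $Ce^{34L}\le m/100$. The pool has size $O(k/(\epsilon^2\log m))$. $\square$

### 4.2 Two Tasks That No Single Cell Tells Apart

The lower bound uses two random cell weights that are typically $1+t$ and $1-t$. Their Poisson counts must have nearly the same likelihood at *every* value, however improbable.

**Lemma 7.** *Let $\eta=10^{-7}$, $0<t\le\eta$ and $m\ge1$. There are a number $\Lambda\ge c/(t^2\ln(m/t))$ and distributions $\nu_+,\nu_-$ on $[0,\infty)$ with the following properties.*

1. *$\mathbb E_{x\sim\nu_\pm}\big[(1+x)\,\mathbf 1[x\ne1\pm t]\big]\le28\eta$.*
2. *Let $f_\pm$ be the probability mass function of $\mathrm{Poi}(\Lambda x)$ with $x\sim\nu_\pm$. For every $n\ge0$, the values $f_+(n)$ and $f_-(n)$ are within a factor $1+1/(100m)$ of each other.*

*Proof.* Put $L=\lceil C\ln(m/t)\rceil$, $b=tL/\eta$ and $\Lambda=L/(4e^5b^2)$. Let $I=[1-b,1+b]$ if $b\le1/2$, and $I=[0,1+4b^2]$ otherwise.

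*Step 1: matching moments.* Let $Q$ be a polynomial of degree at most $L$ with $|Q(x)|\le1+x$ on $I$. We claim that
$$|Q(1+t)-Q(1-t)|\le26\eta.$$
We use Bernstein's inequality: a polynomial of degree at most $L$ that is bounded by $1$ on $[u,v]$ has derivative at most $L/\sqrt{(x-u)(v-x)}$ in absolute value.

If $b\le1/2$, this gives $|Q'|\le4L/b$ on $[1-t,1+t]$. Otherwise write $Q(x)=Q(0)+xR(x)$. Then $|R|\le5$ on $[1/2,1+4b^2]$. On $[1-t,1+t]$ we obtain $|R'|\le6L/b$, and hence $|Q'|\le5+8L/b$. In both cases the claim follows from $tL/b=\eta$ and $t\le\eta$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma^+-\sigma^-$ on $I$ with $\int(1+x)\,d|\sigma|\le26\eta$ and
$$\int Q\,d\sigma=Q(1+t)-Q(1-t)\qquad\text{whenever }\deg Q\le L.$$
Thus $\delta_{1+t}+\sigma^-$ and $\delta_{1-t}+\sigma^+$ have the same moments of orders $0,\dots,L$. Normalize them to distributions $\nu_+^0$ and $\nu_-^0$. These satisfy property 1 with $26\eta$ in place of $28\eta$.

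*Step 2: closeness in total variation.* Let $f_\pm^0$ be the corresponding mixed Poisson mass functions. The midpoint $x_0$ and half-width $D$ of $I$ satisfy $D^2/x_0\le4b^2$. Under $\mathrm{Poi}(\Lambda x_0)$, the likelihood ratios of $\mathrm{Poi}(\Lambda x)$ and $\mathrm{Poi}(\Lambda x')$ have inner product $\exp(\Lambda(x-x_0)(x'-x_0)/x_0)$. Expanding the exponential and applying Cauchy–Schwarz gives
$$d_{\mathrm{TV}}(f_+^0,f_-^0)^2\le\sum_{j>L}\frac{(4\Lambda b^2)^j}{j!}\le e^{-4L}.$$

*Step 3: closeness at every count.* Put $\Gamma=2\Lambda+L$, so that $\Gamma\ge1$ and $\Lambda x\le\Gamma$ on $I$. Applying Markov's inequality to $(1+1/\Gamma)^{2X}$, where $X$ is the count, gives $f_\pm^0(n)\le e^3(1+1/\Gamma)^{-2n}$. Taking the geometric mean of this bound and the bound of Step 2,
$$|f_+^0(n)-f_-^0(n)|\le5e^{-L}(1+1/\Gamma)^{-n}.$$

Let $\nu_*$ be the exponential distribution with mean $\Gamma/\Lambda$. Its mixed Poisson mass function is $(1+\Gamma)^{-1}(1+1/\Gamma)^{-n}$. Put $q=\eta\Lambda/\Gamma$ and
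$$\nu_\pm=(1-q)\,\nu_\pm^0+q\,\nu_*.$$
The new component adds at most $q+\eta\le2\eta$ to the expectation in property 1. For every $n$,
$$\frac{|f_+(n)-f_-(n)|}{\min\{f_+(n),f_-(n)\}}\le\frac{5e^{-L}(1+\Gamma)}q\le Ce^{-L}(t^{-2}+L^3).$$
This is at most $1/(100m)$ when the constant in the definition of $L$ is large. $\square$

As in LBU's Lemma 14, our two tasks have the same marginal and opposite labels on part of the population.

*Proof of the lower bound in Theorem 5.* We show that, for every $m\ge1$, a correct test needs
$$N\ge\frac{ck}{\epsilon^2\ln(m/\epsilon)}.\tag{8}$$
This implies the stated bound. Indeed, we may assume $m\le N\le k/\epsilon^2$. Since $\min\{m,k\}\ge\epsilon^{-C}$ for the original budget, the logarithm in (8) is then $O(\log\min\{m,k\})$.

*The tasks.* Discard one cell if $k$ is odd. Put $t=50\epsilon$ and $\beta=3\alpha\le1/2$, and apply Lemma 7. Fix signs $s_z$ that equal $+1$ on half of the cells and $-1$ on the rest. Draw $x_z\sim\nu_+$ and $x_z'\sim\nu_-$, all independently.

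In the task $P$, the pairs $(z,0)$ and $(z,1)$ of cell and label have probabilities proportional to $x_z$ and $x_z'$. Given cell and label, the group is $\mathcal A$ with probability $(1+\beta s_z)/2$. The task $P'$ is obtained from $P$ by flipping all labels in the cells with $s_z=+1$.

Call $z$ *exceptional* if $(x_z,x_z')\ne(1+t,1-t)$. Property 1 gives
$$\mathbb E[2+x_z+x_z';\ z\text{ exceptional}]\le224\eta.$$
So with probability at least $0.99$, the sum of $2+x_z+x_z'$ over exceptional cells is at most $k/100$. We verify the required properties of the tasks on this event.

At most $k/200$ cells are exceptional. In either task, the weight vector of each label is within $0.011k$, in $\ell_1$, of the all-ones vector. Hence the distribution $r_l$ of the cell given label $l$ is within total variation distance $0.011$ of uniform. In particular, both tasks are balanced.

Write $\bar s_l=\mathbb E_{r_l}s_z$, so that $|\bar s_l|\le0.022$. Given label $l$, the cell distributions of the two groups are $r_l(z)(1\pm\beta s_z)/(1\pm\beta\bar s_l)$. In either task, the two groups' acceptance rates for label $l$ therefore differ by
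$$\frac{2\beta\,\mathrm{Cov}_{r_l}(h,s)}{1-\beta^2\bar s_l^2}.\tag{9}$$

Under $P$, predicting $1$ on a non-exceptional cell adds at least $0.95t/k$ to the loss. An $\epsilon$-optimal $h$ does so on at most $k/40$ such cells. Thus $r_l(h)\le1/40+1/200+0.011\le1/16$. Since $|\mathrm{Cov}_{r_l}(h,s)|\le2r_l(h)$, (9) gives $\mu_P(h)\le\beta/3=\alpha$. So $P$ must be accepted.

Under $P'$, a Bayes classifier $h$ agrees with $\mathbf 1[s_z=1]$ outside the exceptional cells, whose $r_l$-mass is at most $0.016$. Hence
$$\mathrm{Cov}_{r_l}(h,s)\ge(1-\bar s_l^2)/2-0.032\ge0.46.$$
By (9), $\mu_{P'}(h)\ge0.92\beta>2\alpha$. So $P'$ must be rejected.

*Indistinguishability.* Suppose that $N\le\Lambda k/100$. Supply a Poisson pool in which each pair of cell and label has mean count $\Lambda$ times its weight. On the event above, its mean size exceeds $150N$. We compare the transcripts without conditioning on that event.

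The two tasks have the same marginal, so the unlabeled pool has the same law under both. Given the pool, the label sequences of different cells are independent. For a cell with $s_z=-1$, their laws agree.

Now take a cell with $s_z=+1$ and $n$ members, and a label sequence with $i$ zeros and $j=n-i$ ones. Its conditional probabilities under the two tasks are
$$f_+(i)f_-(j)\qquad\text{and}\qquad f_-(i)f_+(j),$$
each divided by the same number $\binom ni\sum_{i'=0}^nf_+(i')f_-(n-i')$. By property 2, they are within a factor $(1+1/(100m))^2$ of each other.

Strengthen the test by revealing all labels of a cell whenever one of them is queried. It sees at most $m$ cells. However it chooses them, the two probabilities of any transcript are within a factor $e^{0.02}$. The total variation distance is at most $0.02$, so the test is not correct. This proves (8). $\square$

## 5 Restricting the Classifiers

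LBU describe a second way to make testing possible, namely restricting users to a class $\mathcal H$ of VC dimension $d$. Complete fairness is then required only of the classifiers in $\mathcal H$, and $O(d/\alpha^2)$ labeled examples suffice (their Theorem 23). We show that in the worst case unlabeled data does not improve this bound. The argument is in the spirit of the lower bound for dictator functions by Balcan et al. (2012), but it allows a pool of any size.

**Theorem 8.** *Let $\alpha\le c$ and $d\ge C\log(1/\alpha)$. There are a finite representation and a class $\mathcal H$ over it, of VC dimension at most $d$, with the following property. For every $N$, any $(N,m)$-test for the complete fairness of $\mathcal H$ at distance $\alpha$ has $m\ge cd/\alpha^2$.*

*Proof.* Put $k=2^{4d}$, $n=2^d$, $\beta=8\alpha$ and $m=\lfloor d/(4\beta^2)\rfloor$. The hypothesis on $d$ gives $m\le2^{d/8}$. We code predictions as $\pm1$. Let $\mathcal H$ consist of independent uniform vectors $h_1,\dots,h_n\in\{\pm1\}^k$, so its VC dimension is at most $d$. Let $h_0$ be the all-ones vector. With positive probability, both of the following hold.

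(a) $|\langle h_i,h_j\rangle|\le k/(2n)$ for all $0\le i<j\le n$.

(b) For every set $S$ of at most $m$ cells and all signs $(\zeta_z)_{z\in S}$,
$$\frac1n\sum_{i=1}^n\prod_{z\in S}\big(1+\beta\zeta_zh_i(z)\big)\ge0.9.$$

Property (a) follows from Hoeffding's inequality. In (b), the $n$ products are independent and nonnegative. They have mean $1$ and second moment at most $(1+\beta^2)^m\le2^{d/2}$. The average of such variables is below $1-x$ with probability at most $\exp(-nx^2/(2\cdot2^{d/2}))$ (Maurer 2003). A union bound over at most $(2k+1)^m=\exp(O(d\,2^{d/8}))$ choices proves (b). Fix such a class.

Let $\Pi$ be the orthogonal projection onto the span of $h_0,\dots,h_n$. By (a) and Gershgorin's theorem, the Gram matrix of these vectors has least eigenvalue at least $k/2$. Hence $\Pi_{zz}\le2(n+1)/k\le4\cdot2^{-3d}$.

In both tasks, cell and group are uniform and independent. Labels in $\mathcal B$ are fair coins, and $\mathbb P[y=1\mid z,\mathcal A]=(1+f(z))/2$.

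For the first task, draw a uniform $\zeta\in\{\pm1\}^k$ and put $f=(\zeta-\Pi\zeta)/2$. By Hoeffding's inequality, $\|\Pi\zeta\|_\infty\le2^{-d}$ with probability at least $0.99$. If this fails, put $f=0$ instead. Since $f$ is orthogonal to $h_0,\dots,h_n$, the task is balanced and every classifier in $\mathcal H$ is exactly fair.

For the second task, draw $i$ uniformly from $\{1,\dots,n\}$. Draw independent signs $\zeta_z$ with means $\beta h_i(z)$, and put $f=\zeta/2$. This task is balanced. By (a) and Chebyshev's inequality, with probability at least $0.99$ the covariance of $h_i$ and $\zeta$ over a uniform cell is at least $\beta/2$. Observation 2 then gives $\mu_P(h_i)\ge\beta/8=\alpha$.

Replacing $f$ by $\zeta/2$ in the first task changes the transcript by at most $0.01+m2^{-d}$ in total variation. After this replacement, the answers under either task can be simulated from the values $\zeta_z$ of the queried cells. By (b), every sequence of such values is at least $0.9$ times as likely under the second task as under the first. The transcripts are therefore within $0.11+m2^{-d}<1/5$ of each other. $\square$

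## 6 Discussion

**Testing versus learning.** Counted in labels, testing a finite representation can be far cheaper than learning over it. On balanced tasks and at fixed accuracy, a pool of $O(k)$ records reduces the cost of both tests to $O(1)$ labels, while learning can need $\Omega(k)$ labels. Since the tests are non-adaptive, the same few individuals can be labeled for every task that is fixed independently of the pool. Their group memberships are the only ones the tests use.

**Restricting the representation versus restricting its users.** When every example is labeled, a small range and a small VC dimension play similar roles. Theorems 3 and 8 separate them. A small range lets a test find several individuals whom every classifier treats alike. A small VC dimension need not.

**Limitations.** Following LBU, our test for complete fairness need only accept exact fairness. The test for accuracy induced fairness must tolerate some unfairness, and its logarithmic exchange rate is the analogue of the known cost of tolerant testing. We have not optimized the polynomial in $1/\epsilon$ required by Theorem 5, and that theorem does not determine the rate for $\alpha<\epsilon$. The dependence of both trade-offs on the size of the smallest subgroup also remains open.
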